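# Two Inducing Points Suffice for Diffeomorphic Measure Matching with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ODE transport generates samples by moving a reference measure along a velocity field spanned by kernel translates centered at a set of inducing points. Its existing error analysis requires these points to fill the domain. We prove that in every dimension $d\ge2$ any two distinct inducing points suffice, and that one does not. For the Laplace and Matérn kernels, two points approximate every Lipschitz flow uniformly, and every target measure in Wasserstein distance, to accuracy $\varepsilon$ with a velocity field of norm $O(\log(1/\varepsilon))$. This order is optimal, and for Matérn smoothness above one it cannot be improved even by using the entire reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, a norm polynomial in $1/\varepsilon$ is sufficient and, for uniform approximation, necessary. As a consequence, the minimum maximum mean discrepancy (MMD) estimator with two Laplace or Matérn inducing points, norm budget $r$ and $N$ samples has error $O(e^{-r/C}+N^{-1/2})$ for every target on a bounded domain.

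## 1. Introduction

A transport-based generative model represents a target measure $\nu$ on $\mathbb R^d$ as the image $T\#\eta$ of a simple reference measure $\eta$. In flow-based models, $T$ is the time-one map of an ODE:
$$T(x;v):=\phi(1,x),\qquad \phi_t=v(t,\phi),\qquad \phi(0,x)=x .$$
The kernel ODE (KODE) method of Pandey, Hosseini, Batlle and Owhadi [20] takes $v$ in an RKHS and fits it by minimizing the MMD. As implemented in [20, Sec. 3], the field is
$$v(t,x)=\sum_{j=1}^J c_j(t)\,U(z_j,x),\qquad c_j(t)\in\mathbb R^d, \tag{1.1}$$
where $U$ is a Gaussian or Laplace kernel with RKHS $\mathcal U$, and the *inducing points* $z_j$ are fixed. Its size is measured by one of the norms
$$\|v\|_0^2:=\int_0^1\|v(t,\cdot)\|_{\mathcal U^d}^2\,dt,\qquad \|v\|_1^2:=\|v\|_0^2+\|\partial_tv\|_0^2 .$$

For sufficiently smooth kernels, a norm budget $r$ and $N$ samples, the main theorem of [20] bounds the MMD error by a multiple of
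$$(e^{Cr}-1)\,h^k+N^{-1/2}+\inf_{\|v\|\le r}\|v-v^\dagger\|_\infty . \tag{1.2}$$
Here $h$ is the fill distance of the inducing points, and $v^\dagger$ is a Lipschitz field that is assumed to transport $\eta$ to $\nu$. The last term pushes $r$ up, and the first then requires a very fine set of inducing points. The choice of this set and its scaling with dimension are identified in [20] as weaknesses of the method.

Both terms come from approximating the velocity $v^\dagger$, whereas a sampler needs only the final map. In this article we determine how many inducing points the map needs and what using so few costs in norm. We state the results in Section 1.1, discuss earlier work in Section 1.2, and give an outline in Section 1.3.

### 1.1 Summary of contributions

We work with radial kernels on all of $\mathbb R^d$, so trajectories may leave the data domain. The following assumption is always in force.

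**(A1)** $U(x,x')=u(x-x')$, where $u(x)=\kappa(|x|^2)$ is Lipschitz and $\kappa(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)$ for a finite positive measure $\mu$ not concentrated at $0$.

By Schoenberg's theorem, these are the nonconstant Lipschitz radial kernels that are positive definite in every dimension. They include the Gaussian, inverse multiquadric and Laplace kernels. Our strongest bound concerns kernels of finite smoothness.

**(A2)** Near the origin, $u=u_0+u_1s$ with $u_0,u_1$ smooth and $u_1(0)\ne0$. Here $\alpha\ge1$, and $s(x)=|x|^\alpha\log|x|$ if $\alpha$ is an even integer, while $s(x)=|x|^\alpha$ otherwise.

The Matérn kernel of smoothness $\alpha/2\ge1/2$ satisfies both assumptions. The Laplace kernel is the case $\alpha=1$.

Fix any two distinct points $z_1,z_2\in\mathbb R^d$. We call (1.1) with $J=2$ a *two-point field* and write $c=(c_1,c_2)$. We denote the Wasserstein-1 distance by $\mathcal W_1$.

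**Main Theorem 1.** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded and open, and let $L>0$. There is a constant $C=C(d,\Omega,U,z_1,z_2,L)$ with the following property. For $\varepsilon\in(0,1/2]$, put*
$$\ell:=C\log(1/\varepsilon)\ \text{ if (A2) holds},\qquad \ell:=\varepsilon^{-C}\ \text{ otherwise}.$$
*Each of the following can be achieved by a two-point field $v$ with smooth coefficients satisfying $\sup_t|c(t)|\le\ell$ and $\sup_t|\dot c(t)|\le\ell^2$.*

*(i) Given any field $v^\dagger$ on $\mathbb R^d$ with $\int_0^1\big(\sup|v^\dagger(t,\cdot)|+\operatorname{Lip}v^\dagger(t,\cdot)\big)dt\le L$,*
$$\sup_{x\in\Omega}|T(x;v)-T(x;v^\dagger)|\le\varepsilon .$$

*(ii) Given any $\eta\in\mathbb P(\Omega)$ with density at most $L$ and any $\nu\in\mathbb P(\Omega)$,*
$$\mathcal W_1\big(T(\cdot;v)\#\eta,\nu\big)\le\varepsilon .$$

Under (A2), this gives $\|v\|_0=O(\log(1/\varepsilon))$ and $\|v\|_1=O(\log^2(1/\varepsilon))$. Part (i) applies in particular when $v^\dagger$ is itself a KODE model with any number of inducing points. The next theorem shows that the number two and the logarithm are optimal, and that (A2) cannot be dropped.

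**Main Theorem 2.** *Let $d,\Omega,L,\eta$ be as above.*

*(i) If $J=1$, there is $\nu\in\mathbb P(\Omega)$ with $\inf_v\mathcal W_1(T(\cdot;v)\#\eta,\nu)>0$, where the infimum runs over all fields (1.1).*

*(ii) Let $U$ be a Matérn kernel with $\alpha>2$. There are $\nu$ and $v^\dagger$ as in Main Theorem 1 such that every $v\in L^2([0,1];\mathcal U^d)$ with $\|v\|_0\le r$ satisfies*
$$\mathcal W_1(T(\cdot;v)\#\eta,\nu)\ge e^{-Cr}/C,\qquad \sup_\Omega|T(\cdot;v)-T(\cdot;v^\dagger)|\ge e^{-Cr}/C .$$
*For two-point fields, the first inequality holds under (A1) alone.*

*(iii) Let $U$ be Gaussian. For every small $\varepsilon$ there is $v^\dagger$ as in Main Theorem 1 such that every $v\in L^2([0,1];\mathcal U^d)$ with $\sup_\Omega|T(\cdot;v)-T(\cdot;v^\dagger)|\le\varepsilon$ has $\|v\|_0\ge\varepsilon^{-d/(2d+2)}/C$.*

These results change the picture given by (1.2) in three ways.

1. The inducing points never need to be refined. Under (A2), Corollary 2.10 replaces the first and third terms of (1.2) by $e^{-r/C}$, with no assumption that $v^\dagger$ exists.
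2. For Matérn kernels with $\alpha>2$, the $2d$ scalar controls of a two-point field need the same order of norm as the whole infinite-dimensional RKHS.
3. Finite smoothness of the kernel is an advantage. The singularity at the inducing point is what produces the logarithm.

The information about the target is carried by the time dependence of $c$. Under (A2), polynomially many time steps suffice (Remark 2.11). Our constants depend on $d$, and we make no claim that gradient descent finds these coefficients.

The proof has three ideas. First, we shrink the domain to a tiny region around $z_1$, at a cost logarithmic in the shrinking factor. Moving the singularity of the kernel across the shrunken domain is then almost free, and it lets us write an arbitrary displacement of tiny amplitude. Second, squeezing one coordinate amplifies such a displacement into an arbitrary shear. Third, we approximate a Lipschitz flow uniformly by shears, scalings and fixed maps, using a number of factors that does not depend on $\varepsilon$.

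### 1.2 Relevant literature

#### 1.2.1 Diffeomorphic matching

Flows of RKHS fields are the basis of diffeomorphic matching [24], including the matching of measures [14]. Sparse control-point parameterizations appear in [12], and constrained velocities are studied as sub-Riemannian structures in [6]. Jerrard and Maor [16] use the device of squeezing, moving and expanding to prove that low-order Sobolev metrics have vanishing geodesic distance. We use a related squeeze in a regime where it has a logarithmic price.

#### 1.2.2 ODE models and ensemble control

The closest earlier result is due to Agrachev and Sarychev [3]. They show that $\dot x=c_1(t)e^{-|x|^2/2}+c_2(t)$ approximates, uniformly on compact sets, every diffeomorphism in the identity component of the compactly supported group; see also [22]. Their proof takes brackets with the constant fields to generate Hermite functions. Constant fields are not available in (1.1), and their theorem gives no bound on the controls.

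Cuchiero, Larsson and Teichmann [11] interpolate finite data with five fixed fields, and Cai [9] proves qualitative universality for a finite vocabulary of flow maps. Constructive control of neural ODEs [21] and distributional universality for affine-invariant families [4] use nonlinearities that can be translated and rescaled freely. Cheng, Li, Lin and Shen [10] identify the minimal approximation time of a control family with a geodesic distance.

To our knowledge, Main Theorem 1 is the first logarithmic cost bound for the uniform approximation of all Lipschitz flows by finitely many fixed vector fields.

#### 1.2.3 Shears and superpositions

Approximation by shears and by Hénon-like maps is classical [5, 23], and reduction to maps that change one coordinate is standard for invertible networks [15]. Koehler, Mehta and Risteski [17] show that boundedly many ill-conditioned coupling layers are universal in Wasserstein distance. Our derivation of Main Theorem 1(ii) from shears is in that spirit.

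The uniform statement borrows from Kolmogorov [18] the idea of storing a multivariate table in univariate functions, using several families of separated cubes. Localizing radial functions by finite differences is standard in quasi-interpolation [8].

### 1.3 Outline

Section 2 proves a sequence of auxiliary results, from which Main Theorem 1 and the statistical bound follow. Section 3 proves Main Theorem 2. Section 4 collects open questions.

## 2. Theory

Write $g_j:=U(z_j,\cdot)$. This function is positive, bounded, Lipschitz, and real analytic away from $z_j$. On $(0,\infty)$ we have $\kappa'<0<\kappa''$.

We denote by $B_R$ the closed ball of radius $R$ about the origin and by $\nabla F$ the Jacobian matrix of $F$. A number is *dyadic* if it is an integer power of $2$. Constants $C$ may change from line to line.

### 2.1 Brief review of words and brackets

For $c\in\mathbb R^{2d}$ with $|c|\le1$, the *step* $E(c)$ is the time-one map of $c_1g_1+c_2g_2$. A *word* is a finite composition of steps, and its *cost* is defined by
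$$W=E(c^n)\circ\dots\circ E(c^1),\qquad \operatorname{cost}(W):=\sum_k|c^k|^{1/2}.$$
Words form a group of bi-Lipschitz homeomorphisms. Costs add under composition and are unchanged by inversion.

**Lemma 2.1.** *A word of cost $\ell$ equals $T(\cdot;v)$ for a two-point field with smooth coefficients satisfying $|c(t)|\le C\ell$ and $|\dot c(t)|\le C\ell^2$.*

*Proof.* Discard zero steps and divide $[0,1]$ into consecutive intervals of lengths $t_k=|c^k|^{1/2}/\ell$. Fix $\vartheta\in C_c^\infty(0,1)$ with integral one. On the $k$-th interval, with left endpoint $\bar t_k$, set $c(t)=c^k\vartheta((t-\bar t_k)/t_k)/t_k$. The flow over this interval is $E(c^k)$. The bounds follow from $|c^k|/t_k\le\ell$ and $|c^k|/t_k^2=\ell^2$. ∎

We use two classical facts about smooth fields $X_1,\dots,X_m$ on a manifold and the Lie algebra $\mathfrak g$ that they generate. Our convention is $[X,Y]=(\nabla Y)X-(\nabla X)Y$.

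- **(F1)** If the values of $\mathfrak g$ at a point span the tangent space, then the images of that point under finite compositions of flows of the $\pm X_i$ cover a neighborhood of it. This is the Chow–Rashevskii theorem [2, Ch. 5].
- **(F2)** If $Y\in\mathfrak g$ and its flow exists up to time $t$ on a compact set, then its time-$t$ map is a uniform limit of such compositions on that set. This follows from the product formulas for sums and brackets [1, Ch. 4].

### 2.2 Controllability with two inducing points

**Proposition 2.2.** *(a) Every 2-jet at $z_1$ that fixes $z_1$ and has positive Jacobian determinant is the jet of a word that is analytic near $z_1$.*

*(b) Given a compact set and a neighborhood of $z_1$, some word maps the set into the neighborhood.*

*Proof.* Choose coordinates with $z_1=be_1$ and $z_2=-be_1$, where $b>0$. The flow of $g_2e_1$ carries $0$ to $z_1$ and is analytic near $0$. It therefore suffices to prove both claims at the midpoint $0$.

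Let $\mathfrak g$ be generated by the fields $g_je_i$ on $\mathbb R^d\setminus\{z_1,z_2\}$. With $\kappa$ and its derivatives evaluated at $b^2$, Taylor expansion gives
$$P:=\frac{g_1+g_2}{2\kappa}=1-p|x|^2+p_1x_1^2+O(|x|^4),$$
$$Q:=\frac{g_1-g_2}{-4b\kappa'}=x_1\big(1-q|x|^2+q_1x_1^2\big)+O(|x|^5),$$
where
$$p=-\frac{\kappa'}{\kappa}>0,\qquad q=-\frac{\kappa''}{\kappa'}>0,\qquad p_1=2b^2\frac{\kappa''}{\kappa},\qquad q_1=\frac23b^2\frac{\kappa'''}{\kappa'} .$$

(a) Let $\mathfrak g_k$ be the space of degree-$k$ Taylor terms at $0$ of those elements of $\mathfrak g$ whose lower terms vanish. Then $[\mathfrak g_k,\mathfrak g_l]\subset\mathfrak g_{k+l-1}$.

The fields $Pe_i$ show that $\mathfrak g_0$ contains all constant fields. The fields $Qe_i$ give $x_1e_i\in\mathfrak g_1$. For $j\ge2$, the leading term of $[Pe_1,Pe_j]$ is $2(p_1-p)x_1e_j+2px_je_1$, so $x_je_1\in\mathfrak g_1$. Since $[x_je_1,x_1e_i]=x_je_i-\delta_{ij}x_1e_1$, the space $\mathfrak g_1$ contains all linear fields.

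Consequently $\mathfrak g_2$ is a $\mathfrak{gl}_d$-submodule of the quadratic fields. These are the direct sum of two nonisomorphic irreducible modules: the divergence-free fields, and the fields $(\xi\cdot x)x$ with $\xi\in\mathbb R^d$ [13, §15.3]. The field $[Pe_1,Qe_i]-Pe_i$ has leading term
$$Y_i=\big(-q|x|^2+(3q_1-2q)x_1^2\big)e_i+2(px_i-p_1\delta_{i1}x_1)x_1e_1\in\mathfrak g_2 .$$
Since $Y_1$ is nonzero and everywhere parallel to $e_1$, it does not lie in the second module.

Next, $\operatorname{div}Y_2=2(p-q)x_2$. By Cauchy–Schwarz, $p=q$ only if $\mu$ is a point mass at some $\lambda>0$. In that case $\operatorname{div}Y_1=-(2\lambda+4b^2\lambda^2)x_1\neq0$. Thus $\mathfrak g_2$ is contained in neither module, so it contains all quadratic fields.

It follows that $\mathfrak g$ realizes every 2-jet of a vector field at $0$. Prolong the fields to the manifold of 2-jets at $0$ of local diffeomorphisms into $\mathbb R^d\setminus\{z_1,z_2\}$. Prolongation respects brackets, and the value of a prolonged field at the identity jet is the 2-jet of that field. By (F1), the jets of words analytic near $0$ cover a neighborhood of the identity jet. Those that fix $0$ therefore form an open subgroup of the jet group. This subgroup contains the identity component, which consists of the jets with positive determinant.

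(b) Since $Q$ has the sign of $x_1$, the flow of $-Qe_1$ drives a compact set uniformly toward its projection on $\Pi=\{x_1=0\}$.

For $i\ge2$, the fields $Pe_i$ and $[Pe_1,Qe_i]$ are tangent to $\Pi$. The second restricts to $P\zeta e_i$, where
$$\zeta:=\partial_1Q|_\Pi=\kappa'(b^2+|x|^2)/\kappa'(b^2).$$
Hence $\sum_{i\ge2}[Pe_i,[Pe_1,Qe_i]]$ is tangent to $\Pi$ and restricts to $P^2\nabla\zeta$. At each $x\in\Pi$ this is a negative multiple of $x$, so its flow carries any closed disc in $\Pi$ into any open neighborhood of $0$. By (F2), some word does the same. By continuity, this word also carries a neighborhood of the disc there. Precede it by the flow of $-Qe_1$ for a sufficiently long time. ∎

### 2.3 A linearizing chart

From now on, translate coordinates so that $z_1=0$. By Proposition 2.2, fix a word $D$, analytic near $0$, with $D(x)=x/2+O(|x|^2)$.

We linearize $D$ by Koenigs' argument. On a small complex ball, $|D^n(x)|\le0.6^n|x|$, and therefore $2^{n+1}D^{n+1}-2^nD^n=O(0.72^n)$. The limit $H=\lim 2^nD^n$ is analytic and satisfies
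$$H(x)=x+O(|x|^2),\qquad H\circ D=H/2 .$$
The formula $H=2^nH\circ D^n$ extends $H$ to a homeomorphism from the basin of attraction of $0$ onto $\mathbb R^d$. We use its smoothness only near $0$.

For a word $W$, write $\widetilde W:=H\circ W\circ H^{-1}$ wherever this is defined. Then $\widetilde D(x)=x/2$ on all of $\mathbb R^d$. Thus **dilation by a dyadic factor $\sigma$ is realized exactly, at cost $O(|\log\sigma|)$.** Proposition 2.2(a) also holds for the maps $\widetilde W$.

Let $M\ge2$ be an accuracy parameter, on which the maps and sets below may depend. A quantity is *moderate* if its absolute value is at most $M^C$, with $C$ independent of $M$. Put $\omega(M)=\log M$ under (A2), and $\omega(M)=M$ otherwise.

**Definition 2.3.** A map $F$ is *reachable on a set $S$* if for every $a>0$ there is $A$ such that, for all $M$, some word $W$ has $\widetilde W$ defined on $S$ and
$$\sup_S|\widetilde W-F|\le M^{-a},\qquad \operatorname{cost}(W)\le\omega(M^A).$$
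It is *reachable* if it is reachable on every ball of moderate radius.

In all statements below, $A$ depends only on $a$, the fixed data, and the constants in the hypotheses. The conclusions are therefore uniform over maps that satisfy the same bounds. Two rules follow from the triangle inequality.

- **(R1)** If for each $a$ some map reachable on $S$ is within $M^{-a}$ of $F$ on $S$, then $F$ is reachable on $S$.
- **(R2)** Let $F$ be reachable on $S$. If $G$ is reachable and has moderate Lipschitz constant on the $M^{-C}$-neighborhood of $F(S)$, then $G\circ F$ is reachable on $S$.

We apply (R2) only a bounded number of times. We use (R1) mainly for errors of the form $\tau M^C$, where $\tau$ is a free dyadic parameter with $1/\tau$ moderate.

Let $\Delta_i^\tau$ denote multiplication of the $i$-th coordinate by $\tau$.

**Lemma 2.4.** *Under (A1) alone, the following maps and their inverses are reachable with $\omega=\log$:*

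*(a) the scalings $\Delta_i^\tau$, with $\tau$ dyadic and $\tau^{\pm1}$ moderate;*

*(b) translations by moderate vectors;*

*(c) the Hénon maps $(x_i,x_j)\mapsto(x_j,x_j^2-x_i)$, $i\ne j$, with the other coordinates fixed.*

*Proof.* (a) Write $\Delta_i^\tau=G^n$, where $G$ is $\Delta_i^2$ or $\Delta_i^{1/2}$ and $n=O(\log M)$. Fix a word with $\widetilde W(x)=Gx+O(|x|^2)$. For small dyadic $\sigma$, the map $\sigma^{-1}\widetilde W^n(\sigma x)$ costs $O(n+|\log\sigma|)$. On $B_R$, its error after $k$ iterations satisfies
$$\epsilon_{k+1}\le2\epsilon_k+C\sigma(2^kR+1)^2$$
as long as $\epsilon_k\le1$. Hence $\epsilon_n\le C\sigma4^n(R+1)^2$, which is at most $M^{-a}$ for some $\sigma$ with $1/\sigma$ moderate.

(b) For small $y$, let $\Theta_y$ be the step with $c_1=0$ and $c_2=-y/g_2(0)$. It is jointly smooth in $(x,y)$ near $(0,0)$, and
$$\Theta_y(x)=x-y+O\big(|y|(|x|+|y|)\big). \tag{2.1}$$
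Thus $\sigma^{-1}\widetilde\Theta_{\sigma y}(\sigma x)=x-y+O(\sigma(|x|+|y|)^2)$.

(c) The Hénon map is a rotation followed by $x\mapsto x+x_i^2e_j$. A fixed rotation is approximated within $O(\sigma|x|^2)$ by $\sigma^{-1}\widetilde W(\sigma x)$, where $W$ is a word with that linear part. For the second factor and its inverse, take $\widetilde W(x)=x\pm x_i^2e_j+O(|x|^3)$ and $\Delta=\sigma\Delta_j^\sigma$. Then
$$\Delta^{-1}\widetilde W(\Delta x)=x\pm x_i^2e_j+O(\sigma|x|^3).$$
Apply (R1) and (R2). ∎

### 2.4 Shears

A *moderate shear* is a map $x\mapsto x+f(x)e_i$, where $f$ does not depend on $x_i$ and has moderate supremum and Lipschitz constant on balls of moderate radius. We show that all such maps are reachable. The next two lemmas assume (A2).

Fix an integer $n_0\ge\alpha+d+1$. A finite list of pairs $(a_k,y_k)\in\mathbb R^d\times\mathbb R^d$ is *balanced* if $\sum_k\pi(y_k)a_k=0$ for every polynomial $\pi$ of degree less than $n_0$. Its *size* is the largest of its length, $\sum_k|a_k|$ and $\max_k|y_k|$. For a balanced list and $\lambda>0$,
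$$\sum_ks\big(\lambda(x-y_k)\big)a_k=\lambda^\alpha\sum_ks(x-y_k)a_k . \tag{2.2}$$
In the logarithmic case this holds because the extra term is a polynomial of degree $\alpha$ in $y_k$.

**Lemma 2.5.** *Let $w:B_1\to\mathbb R^d$ have moderate supremum and Lipschitz constant, and let $\delta\in(0,1]$ with $1/\delta$ moderate. There is a balanced list of moderate size with*
$$\sup_{x\in B_1}\Big|\sum_ks(x-y_k)a_k-w(x)\Big|\le\delta .$$

*Proof.* Put $\psi(x)=\sum_{j=0}^{n_0}(-1)^j\binom{n_0}{j}s(x-je_1)$. Derivatives of $s$ of order $n>\alpha$ are homogeneous of degree $\alpha-n$. Hence $\psi$ is Lipschitz and $|\psi(x)|\le C(1+|x|)^{-d-1}$. It is nonzero because it is not smooth at $0$. So $\hat\psi(\xi_0)\ne0$ for some $\xi_0\ne0$, and
$$e^{i\xi_0\cdot x}=\hat\psi(\xi_0)^{-1}\int\psi(x-y)e^{i\xi_0\cdot y}\,dy .$$

For $|x|\le R/2$, restricting the integral to $[-R,R]^d$ gives an error $O(1/R)$. Replacing it by a Riemann sum of mesh $h$ gives a further error $O(hR^d)$. Every combination of translates of $\psi$ comes from a balanced list. Thus a wave $\cos(\xi_0\cdot x+\theta)e_i$ can be approximated within $M^{-a}$, on any moderate ball, by a balanced list of moderate size. By rotation invariance and (2.2), the same holds for every moderate frequency $\xi$ with $|\xi|\ge1$.

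Finally, extend $w$ to a $2\pi$-periodic function with mean zero and moderate Lipschitz constant. A Fejér mean of moderate degree approximates it within $\delta/2$. This mean is a sum of moderately many such waves with moderate coefficients. ∎

**Lemma 2.6.** *For $w$ and $\delta$ as in Lemma 2.5, there are a dyadic $\tau\le1$ with $1/\tau$ moderate and a word $W$ of cost $O(\log M)$ such that*
$$\sup_{x\in B_1}|\widetilde W(x)-x-\tau w(x)|\le C\tau\delta .$$

*Proof.* Take the list from Lemma 2.5, and let $\Lambda\ge2$ be a moderate bound for its size and for $\sup|w|$. For a small dyadic $\sigma$ and a small real $t$, define the composition
$$W_0:=\prod_k\ \Theta_{\sigma y_k}^{-1}\circ E(ta_k,0)\circ\Theta_{\sigma y_k}.$$
Near $0$, the $k$-th factor is the time-$t$ map of the field $S(\cdot,\sigma y_k)a_k$, where
$$S(X,y):=u(\Theta_y(X))\,\nabla\Theta_y(X)^{-1}=S_0(X,y)+s(\Theta_y(X))\,S_1(X,y).$$
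By (A2), $S_0$ and $S_1$ are smooth and $S_1(0,0)=u_1(0)I$. Since $S$ is bounded and Lipschitz,
$$W_0(X)=X+t\sum_kS(X,\sigma y_k)a_k+O(t^2\Lambda^2). \tag{2.3}$$

Take $X=H^{-1}(\sigma x)=\sigma x+O(\sigma^2)$ with $x\in B_1$. Expanding $S_0$ in its second argument and using balance gives
$$\sum_kS_0(X,\sigma y_k)a_k=O(\sigma^{n_0}\Lambda^{n_0+1}).$$
By (2.1), $\Theta_{\sigma y_k}(X)=\sigma(x-y_k)+O(\sigma^2\Lambda^2)$. On $B_{C\sigma\Lambda}$, the function $s$ has Lipschitz constant $O((\sigma\Lambda)^{\alpha-1}|\log\sigma|)$. Also $S_1(X,\sigma y_k)=u_1(0)I+O(\sigma\Lambda)$. Together with (2.2), these estimates give
$$\sum_kS(X,\sigma y_k)a_k=u_1(0)\,\sigma^\alpha\Big(w(x)+O\big(\delta+\sigma^{1/2}\Lambda^{C_0}\big)\Big) \tag{2.4}$$
for a fixed, sufficiently large $C_0\ge2$.

Choose $\sigma$ with $\sigma^{1/2}\Lambda^{C_0}\le\delta$. Then choose a dyadic $\tau\le1/\Lambda$ such that $t:=\tau\sigma^{1-\alpha}/u_1(0)$ satisfies $|t|\Lambda^2\le\delta\sigma^\alpha$. Both $1/\sigma$ and $1/\tau$ can be taken moderate. By (2.3) and (2.4),
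$$W_0(X)=X+\tau\sigma\big(w(x)+O(\delta)\big).$$
On the segment from $X$ to $W_0(X)$ we have $\nabla H=I+O(\sigma)$. Therefore
$$\sigma^{-1}\widetilde W_0(\sigma x)=x+\tau\big(w(x)+O(\delta)\big).$$

The word $W_0$ has at most $3\Lambda$ steps, each with $|c|\le C\sigma\Lambda$. Its cost is thus $O(\Lambda^{3/2}\sigma^{1/2})=O(1)$. The two dilations cost $O(\log M)$. ∎

**Proposition 2.7.** *Every moderate shear is reachable.*

*Proof under (A2).* After conjugating by a dilation, it suffices to work on $B_{1/2}$. Apply Lemma 2.6 to $w=fe_i$, and put $\Delta=\Delta_i^\tau$. Since $f(\Delta x)=f(x)$,
$$\Delta^{-1}\widetilde W(\Delta x)=x+f(x)e_i+O(\delta).$$
By Lemma 2.4, we may replace $\Delta^{\pm1}$ by words of cost $O(\log M)$ with errors at most $\tau\delta/(2+\operatorname{Lip}f)$. The estimate of Lemma 2.6 holds at every point of $B_1$, so the total error remains $O(\delta)$. Take $\delta=M^{-a}/C$.

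*Proof without (A2).* Now $\omega(M)=M$. Say that a quantity has *exponential size* if it is at most $\exp(M^C)$. Consider a product of moderately many maps from Lemma 2.4 whose parameters and intermediate images have exponential size. The product of their Lipschitz constants also has exponential size. Applying Lemma 2.4 with $\exp(M^{C'})$ in place of $M$, for large $C'$, shows that the product is reachable.

Write $(x,y)=(x_i,x_j)$, and let $V=(V_1,V_2)$ be the $m$-th iterate of the Hénon map, with $n=2^m$ moderate. It has Jacobian determinant one. The components of $V^{\pm1}$ have degree at most $n$ and integer coefficients of absolute sum at most $2^n$. The polynomial $\pi(y):=\partial_yV_2(0,y)$ has degree exactly $n-1$.

Since $(\nabla V)^{-1}(1,0)=(\partial_yV_2,-\partial_xV_2)$, we get, with $\Delta=\Delta_i^\tau$,
$$\Delta^{-1}V^{-1}\big(V(\Delta(x,y))+(\tau\gamma,0)\big)=(x+\gamma\pi(y),\,y)+O\big(\tau e^{M^C}\big)$$
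whenever $\gamma,x,y$ have exponential size. Conjugating by a translation replaces $\pi(y)$ by $\pi(y+k)$.

The successive finite differences of $\pi$ have degrees $n-1,\dots,0$ and integer coefficients of exponential size. By Cramer's rule, every polynomial $f(y)$ of degree less than $n$ with coefficients of exponential size can be written as
$$f(y)=\sum_{k=0}^{n-1}\gamma_k\pi(y+k),$$
with $\gamma_k$ of exponential size. Shears in the same direction add under composition. Taking $1/\tau$ of sufficiently large exponential size shows that the shear by $f$ is reachable.

Taylor expansion and (R1) now give the shears by $\gamma\cos(\lambda x_j+\theta)$, with $\gamma,\lambda$ moderate. Conjugating by linear shears gives the shears by $\gamma\cos(\xi\cdot x+\theta)$, for moderate $\xi$ with $\xi_i=0$. After a dilation, Fejér means approximate a general $f$ by moderately many such waves. The partial products of the corresponding shears have moderate Lipschitz constants. Composing their approximations therefore multiplies both the error and the cost by moderate factors. ∎

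### 2.5 From shears to general maps

Shears preserve volume, and scalings change it uniformly. We first obtain maps with variable Jacobian determinant.

**Lemma 2.8.** *Let $\beta\in C^2(\mathbb R)$ satisfy $1/2\le\beta'\le2$, with $\beta(0)$ and $\sup|\beta''|$ moderate. Then $x\mapsto(\beta(x_1),x_2,\dots,x_d)$ is reachable.*

*Proof.* We suppress coordinates that do not change.

*Step 1: a volume-preserving version.* Apply three shears in turn. Add $\beta(x_1)-x_1$ to the second coordinate. Then add the second coordinate to the first. Finally, subtract from the second coordinate the value of $\mathrm{id}-\beta^{-1}$ at the first. The result is
$$(x_1,x_2)\mapsto\big(\beta(x_1)+x_2,\ \beta^{-1}(\beta(x_1)+x_2)-x_1\big).$$
Conjugating by $\Delta_2^\tau$ and using (R1) shows that
$$C_\beta(x_1,x_2):=\big(\beta(x_1),\,x_2/\beta'(x_1)\big)$$
is reachable.

*Step 2: one fixed nonlinear map.* Write $x=(x_1,x')$. By Proposition 2.2, fix a word whose expression in the chart is $\Gamma(x)=x+x_1^2e_1+O(|x|^3)$. Then
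$$\det\nabla\Gamma(t,0)=1+2t+O(t^2).$$
Near $0$, the image of the first axis under $\Gamma$ is a smooth graph $x'=\varphi(x_1)$ with $\varphi'(0)=0$. Follow $\Gamma$ by the shears that subtract $\varphi(x_1)$ from $x'$. The resulting map sends $(t,0)$ to $(b(t),0)$ for a smooth function $b$, and its Jacobian determinant is unchanged.

Conjugate this map by the scaling $x'\mapsto\tau x'$. By (R1), a map of the form
$$(x_1,x')\mapsto\big(b(x_1),\,G(x_1)x'\big)$$
is reachable for $x_1$ in a fixed interval about $0$ and $x'$ moderate. Here $G$ is smooth, $G(0)=I$, and $b'(t)\det G(t)=\det\nabla\Gamma(t,0)$.

On a smaller interval, a fixed sequence of elementary row additions with smooth coefficients reduces $G(t)$ to $\operatorname{diag}(\det G(t),1,\dots,1)$. Each row addition is a moderate shear, since $t$ is a smooth function of the current first coordinate $b(t)$. Apply these shears and then $C_\gamma$, where $\gamma(0)=0$ and $\gamma'(b(t))=\det G(t)$ near $0$. We obtain
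$$x\mapsto(\beta_0(x_1),x'),\qquad \beta_0:=\gamma\circ b,\qquad \beta_0'(t)=1+2t+O(t^2).$$
Fix $\rho>0$ such that this map is reachable for $|x_1|\le\rho$ and moderate $x'$, and such that $\beta_0''\ge1$ on $[-\rho,\rho]$. The argument applies equally to any coordinate. We now use its version for the second coordinate.

*Step 3: correcting the volume.* Fix $k$ with $[2^{-1/k},2^{1/k}]\subset\beta_0'([-\rho/2,\rho/2])$. Define $f$ by $\beta_0'(f(x_1))=\beta'(x_1)^{1/k}$. Then $|f|\le\rho/2$, and $f$ has moderate Lipschitz constant. Two scalings, two shears and the map of Step 2 replace $x_2$ by
$$\frac{\beta_0(f(x_1)+\tau x_2)-\beta_0(f(x_1))}{\tau}=\beta'(x_1)^{1/k}x_2+O(\tau x_2^2).$$
By (R1) and $k$ repetitions, $(x_1,x_2)\mapsto(x_1,\beta'(x_1)x_2)$ is reachable. Follow it by $C_\beta$. ∎

The next proposition stores a function of $d$ variables in boundedly many functions of one variable. Such a lookup is wrong in the gaps between its cells, which would normally spoil a uniform estimate. We use the lookup only to conjugate a map that is the identity on those gaps, so its errors there cancel exactly.

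**Proposition 2.9.** *Let $f:\mathbb R^d\to\mathbb R$ satisfy $\sup|f|\le1$ and $\operatorname{Lip}f\le1/4$. Then $x\mapsto x+f(x)e_i$ is reachable on every fixed ball.*

*Proof.* Take $i=1$ and write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $h$ be small, with $1/h$ moderate. Cut off $f$ outside the given ball, conjugate by a fixed dilation, and mollify at scale $h$. Up to an error $O(h)$, we may then assume that:

- $f$ is supported in $[-1,1]^d$, and approximation is required only on this cube;
- $\operatorname{Lip}f\le1/2$, and hence $|f|\le1/2$;
- $|\partial_x^2f|\le C/h$.

Define
$$\beta_y(x):=x+f(x-3,y),\qquad \Phi_y^t(x):=\beta_y\big(\beta_y^{-1}(x)+3t\big).$$
For each $y$, the maps $\Phi_y^t$ form a one-parameter group. They are 3-Lipschitz, and
$$|\Phi^t_y(x)-x-3t|\le1,\qquad |\Phi_y^t(x)-\Phi_{y'}^t(x)|\le2|y-y'|. \tag{2.5}$$
Since $\beta_y$ is the identity outside $[2,4]$,
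$$\Phi^1_y(x)=x+3+f(x,y)\qquad\text{for }|x|\le1. \tag{2.6}$$

Consider the nodes of $h\mathbb Z^{d-1}\cap[-2,2]^{d-1}$ and their tensor-product tent functions. These sum to one on $[-1,1]^{d-1}$. Sort the nodes into $3^{d-1}$ classes according to their indices modulo $3$. Within a class, the supports of the tents are at least $h$ apart.

Fix a class, with nodes $y_1,\dots,y_n$ and tents $\theta_1,\dots,\theta_n$, and put $\lambda=2^d+12$. Choose a function $m(y)$, with moderate supremum and Lipschitz constant, that equals $\lambda j$ on $\operatorname{supp}\theta_j$. Set
$$\beta(x):=x+\sum_{j=1}^nf(x-\lambda j-3,\,y_j),$$
$$G(x,y):=\big(\beta(x+m(y))-m(y),\,y\big),\qquad S(x,y):=\Big(x+3\sum_j\theta_j(y),\,y\Big).$$
The summands in $\beta$ have disjoint supports, so Lemma 2.8 applies to $\beta$ and $\beta^{-1}$. With Proposition 2.7, this shows that $G\circ S\circ G^{-1}$ is reachable.

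If $y$ lies in no $\operatorname{supp}\theta_j$, then $G\circ S\circ G^{-1}$ fixes $(x,y)$ exactly. If $y\in\operatorname{supp}\theta_j$, then $G(x,y)=(\beta_{y_j}(x),y)$ for $|x|\le\lambda-4$. In that case
$$G\circ S\circ G^{-1}(x,y)=\big(\Phi_{y_j}^{\theta_j(y)}(x),\,y\big)\qquad\text{for }|x|\le\lambda-8. \tag{2.7}$$

Compose these maps over the $3^{d-1}$ classes, starting from $(x,y)\in[-1,1]^d$. At most $2^{d-1}$ factors act nontrivially. Their times $\theta_j(y)$ sum to one, and their nodes are within $\sqrt d\,h$ of $y$. By (2.5), the first coordinate stays at most $4+2^{d-1}$ in absolute value, so (2.7) applies throughout.

Again by (2.5), replacing every node by $y$ changes the result by $O(h)$. The composition is therefore $(\Phi_y^1(x),y)+O(h)$. Translate back by $3$ and use (2.6). The number of factors is independent of $h$, so (R1) completes the proof. ∎

### 2.6 Error analysis

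*Proof of Main Theorem 1.* Take $M=1/\varepsilon$. By Lemma 2.1, it suffices to find words of cost at most $\omega(M^A)$ with the required accuracy.

Since $H-\mathrm{id}=O(|x|^2)$, cutting it off near $0$ gives a diffeomorphism $\hat H$ of $\mathbb R^d$ that equals $H$ near $0$ and for which $\hat H-\mathrm{id}$ has supremum and Lipschitz constant at most $1/6$. Choose $\rho>0$ such that $H^{-1}=\hat H^{-1}$ on $[-4\rho,4\rho]^d$. By Proposition 2.2(b), fix a word $Z$ such that $\Psi:=\hat H\circ Z$ maps $\overline\Omega+B_L$ into $[-\rho,\rho]^d$.

The map $\Psi$ is bi-Lipschitz. Whenever $x\in\Omega$ and $\widetilde W(\Psi(x))\in[-4\rho,4\rho]^d$, we have
$$Z^{-1}\circ W\circ Z(x)=\Psi^{-1}\circ\widetilde W\circ\Psi(x). \tag{2.8}$$

*(i)* Call $\mathrm{id}+w$ *small* if $\sup|w|\le1$ and $\operatorname{Lip}w\le1/5$. The maps $\hat H^{\pm1}$ are small. By subdividing time, $Z^{\pm1}$ and $T(\cdot;v^\dagger)$ are products of boundedly many small maps. Hence so is
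$$F:=\Psi\circ T(\cdot;v^\dagger)\circ\Psi^{-1}.$$

For a small map, put $G_i=\mathrm{id}+(w_1,\dots,w_i,0,\dots,0)$. Then $\mathrm{id}+w$ is the product of the $d$ maps
$$G_i\circ G_{i-1}^{-1}=\mathrm{id}+(w_i\circ G_{i-1}^{-1})\,e_i .$$
Each satisfies the hypotheses of Proposition 2.9. By (R2), $F$ is reachable on $[-\rho,\rho]^d$. Since $F$ maps $\Psi(\Omega)$ into this cube, (2.8) gives a word within $CM^{-a}$ of $T(\cdot;v^\dagger)$ on $\Omega$. Take $a$ large.

*(ii)* The measures $\eta'=\Psi\#\eta$ and $\nu'=\Psi\#\nu$ are supported in $[-\rho,\rho]^d$, and $\eta'$ has bounded density. Let $h=M^{-a}$ with $a$ large, and let $n=\lceil h^{-d-1}\rceil$.

Round $\nu'$ to the grid $h\mathbb Z^d$ and round its masses to multiples of $1/n$. List the resulting $n$ atoms with multiplicity, and add $(kh/n)e_1$ to the $k$-th. This gives points $b^1,\dots,b^n\in[-2\rho,2\rho]^d$ whose first coordinates are at least $h/n$ apart, with
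$$\mathcal W_1\Big(\frac1n\sum_k\delta_{b^k},\,\nu'\Big)\le Ch .$$

Divide the $x_d$-axis into $n$ intervals, each of mass $1/n$ under the last marginal of $\eta'$. Remove the $h/n$-neighborhoods of the division points, which have total mass $O(h)$. Let $\varphi:\mathbb R\to[-2\rho,2\rho]^{d-1}$ equal $(b^k_1,\dots,b^k_{d-1})$ on what remains of the $k$-th interval. Let $\chi:\mathbb R\to[-2\rho,2\rho]$ satisfy $\chi(b_1^k)=b^k_d$. Linear interpolation gives such functions with moderate Lipschitz constants. The map
$$F(x):=\big(\varphi(x_d),\,\chi(\varphi_1(x_d))\big)$$
takes values in $[-2\rho,2\rho]^d$ and satisfies $\mathcal W_1(F\#\eta',\nu')\le Ch$.

To realize $F$, set the first $d-1$ coordinates to zero and add $\varphi(x_d)$ to them. Then set the last coordinate to zero and add $\chi(x_1)$ to it. Setting a coordinate to zero is reachable by Lemma 2.4(a) and (R1), and the additions are moderate shears. Thus $F$ is reachable, and (2.8) gives a word with Wasserstein error $O(h)$. ∎

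Combining Main Theorem 1 with the usual minimum MMD argument [7] gives our counterpart of (1.2).

**Corollary 2.10.** *Assume (A2), and let $\eta,\nu$ be as in Main Theorem 1(ii). Let $K$ be a bounded kernel on $\mathbb R^d$ with RKHS $\mathcal K$, and suppose that $\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal K}\le L_K|x-x'|^\gamma$ for some $\gamma\in(0,1]$. Let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu$. Suppose that $\hat v$ minimizes $\mathrm{MMD}_K(T(\cdot;v)\#\eta,\nu^N)$, to within $N^{-1/2}$, over two-point fields with $\|v\|_0\le r$. Then, with probability at least $1-\delta$,*
$$\mathrm{MMD}_K\big(T(\cdot;\hat v)\#\eta,\nu\big)\le C\left[e^{-r/C}+\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}\right],$$
*where $C$ is independent of $\nu,r,N,\delta$. Under the constraint $\|v\|_1\le r$, the same bound holds with $e^{-\sqrt r/C}$ in place of $e^{-r/C}$.*

*Proof.* By the triangle inequality, the left side is at most
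$$\inf_v\mathrm{MMD}_K(T(\cdot;v)\#\eta,\nu)+2\,\mathrm{MMD}_K(\nu^N,\nu)+N^{-1/2}.$$
Jensen's inequality, applied to an optimal coupling, gives $\mathrm{MMD}_K\le L_K\mathcal W_1^\gamma$. Main Theorem 1(ii) therefore bounds the infimum for large $r$. For bounded $r$, use that $K$ is bounded.

Put $\bar K=\sup_xK(x,x)$. The variable $\mathrm{MMD}_K(\nu^N,\nu)$ has mean at most $\sqrt{\bar K/N}$, and changing one sample changes it by at most $2\sqrt{\bar K}/N$. McDiarmid's inequality finishes the proof. ∎

Thus a budget $\|v\|_0\le C\log N$ gives the rate $N^{-1/2}$ for every target. The case $\gamma=1/2$ covers the Laplace loss used in the experiments of [20].

**Remark 2.11.** By Grönwall's inequality, interpolating $c$ linearly on a time grid of step $\Delta t$ changes the map in Main Theorem 1 by at most $C\ell^2e^{C\ell}\Delta t$. Under (A2), polynomially many steps in $1/\varepsilon$ therefore suffice. Also, the loss in Corollary 2.10 uses $\eta$ itself. Since the maps are $e^{Cr}$-Lipschitz, training with a simulated reference $\hat\eta$ adds at most $C(e^{Cr}\mathcal W_1(\eta,\hat\eta))^\gamma$ to the bound.

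## 3. Optimality

*Proof of Main Theorem 2.* Fix $x^0\in\Omega$ and take $\nu=\delta_{x^0}$.

*(i)* If $v=c_1(t)g_1$, then $\operatorname{div}(v/g_1)=0$. The flow of this Lipschitz field therefore preserves the measure $dx/g_1$. Since $\eta\le C\,dx/g_1$, we get $T(\cdot;v)\#\eta\le C\,dx/g_1$ for all coefficients. A fixed small ball about $x^0$ thus always receives mass at most $1/2$, which proves the claim.

*(ii)* Write $T=T(\cdot;v)$. The Matérn RKHS is $H^{(\alpha+d)/2}(\mathbb R^d)$. For $\alpha>2$ it embeds in $C_b^{1,\theta}$ for some $\theta>0$, so $\int_0^1\operatorname{Lip}v\,dt\le Cr$. The same bound holds for two-point fields under (A1), because the $2\times2$ Gram matrix is positive definite.

It follows that $T^{-1}$ is $e^{Cr}$-Lipschitz, so $T\#\eta$ has density at most $Le^{Cdr}$. At least half of its mass then lies at distance at least $e^{-Cr}/C$ from $x^0$. This proves the first inequality.

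For the second, Grönwall's inequality bounds the $\theta$-Hölder seminorm of $\nabla T$ by $e^{Cr}$. Hence
$$|T(x^0+te_1)+T(x^0-te_1)-2T(x^0)|\le2e^{Cr}t^{1+\theta}.$$
Let $v^\dagger=\lambda(x_1-x_1^0)_+e_1$ near $x^0$, cut off elsewhere, with $\lambda>0$ small. For small $t$, the same second difference of $T(\cdot;v^\dagger)$ has norm $(e^\lambda-1)t$. Thus
$$4\sup_\Omega|T-T(\cdot;v^\dagger)|\ge(e^\lambda-1)t-2e^{Cr}t^{1+\theta}.$$
Take $t$ to be a small multiple of $e^{-Cr/\theta}$.

*(iii)* We compare metric entropies, following the method of [19]. Elements of the Gaussian RKHS are entire and are bounded by $C\|\cdot\|_{\mathcal U}$ on $\{|\operatorname{Im}z|\le2\}$. If $\|v\|_0\le r$, subdividing time writes $T(\cdot;v)$ as a product of $n\le C(1+r)$ maps. Each is 2-Lipschitz on $\mathbb R^d$, and holomorphic with displacement at most one on $\{|\operatorname{Im}z|<1\}$. Trajectories from $\Omega$ stay in a ball of radius $C(1+r)$.

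Cover this ball by $C(1+r)^d$ small cubes. Truncating and rounding Taylor series on each cube shows that the possible factors have a $\delta$-net whose log-cardinality is at most $C(1+r)^d\log^{d+1}(1/\delta)$. Take $\delta=2^{-n}\varepsilon$. The maps $T(\cdot;v)|_\Omega$ then have an $\varepsilon$-net of log-cardinality at most
$$C\big(r+\log(1/\varepsilon)\big)^{2d+2}.$$

On the other hand, place $\varepsilon^{-d}/C$ disjoint balls of radius $C\varepsilon$ in $\Omega$. In each ball, switch on or off a bump field with Lipschitz constant at most $L/2$ whose flow moves the center by at least $5\varepsilon$. This gives $2^{\varepsilon^{-d}/C}$ admissible flows that are pairwise at least $5\varepsilon$ apart. If all of them can be $\varepsilon$-approximated with budget $r$, then
$$\big(r+\log(1/\varepsilon)\big)^{2d+2}\ge\varepsilon^{-d}/C,$$
and the claim follows. ∎

## 4. Conclusion

We showed that kernel ODE transport needs exactly two inducing points for universality in dimension $d\ge2$. For Laplace and Matérn kernels, their approximation error decays exponentially in the norm budget, both for Lipschitz flows and for arbitrary target measures. The fill distance governs the approximation of a velocity field, but it does not limit the maps that the model can produce.

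Several questions remain open.

1. For the time-smooth norm $\|\cdot\|_1$, our upper bound is $\log^2(1/\varepsilon)$ and our lower bound is $\log(1/\varepsilon)$.
2. For the Gaussian kernel, we have not determined the optimal polynomial exponent with two points.
3. Our flows pass through strongly compressed states, and we have not tracked how the constants depend on $d$. It would be useful to know how far additional inducing points improve conditioning and ease training.
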